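# A Short Proof of Long-Term Fairness Under Positive Reinforcement

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection decisions can change who applies in later rounds. Puranik, Madhow and Pedarsani modeled this feedback and showed that, for two groups with identical score distributions, their *Fair-Greedy* policy steers a large applicant pool to a target composition. In this work, we give a simpler proof of their theorem. The structure of the policy is read off from one slope formula. Convergence follows from one linear inequality for the shortfall of the under-represented group, with Kolmogorov's inequality controlling the noise. We state the large-pool regime precisely, and show by example that the conditions we make explicit cannot be dropped.

## 1. Introduction

In this paper, we look for a short and complete explanation of why positive reinforcement leads to long-term fairness. A decision that is fair in one round may have unintended effects later (Liu et al., 2018), so a selection rule should be studied together with the population's response to it. In the model of Puranik et al. (2022), a group applies in greater numbers when its share of admissions exceeds its share of applications. Their main result (Theorem 2.2 there) says that the Fair-Greedy (FG) policy admits a proportion strictly between the applicant proportion and the target, and that both proportions converge to the target when the pools are large.

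The original proof locates the greedy optimum by exchanging candidates across thresholds, and then locates the FG action by a comparison argument. Convergence is obtained from a squared distance, analyzed separately near and far from the target, together with the martingale convergence theorem and Chebyshev's inequality. The only other treatment we know is the multi-agent extension by Puranik et al. (2024), for which our comparison relies on the main text and not the appendix. It also finds the greedy optimum first. The concavity of the reward, the explicit feasible set, and the option of clipping the pool away from 0 and 1 appear in that work.

Two further ideas that we use are classical. One is to read an update as an averaged fixed-point iteration (Mann, 1953). The other is to separate out the accumulated noise and argue along each sample path (Blum, 1954; Bravo & Cominetti, 2022). General convergence theorems, such as that of Robbins & Siegmund (1971), do not settle the problem directly: the sampling noise passes through a nonlinear policy and need not stay centered, and a pool containing only one group is also a fixed point. We do not invoke any such theorem.

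An example conveys our argument. Suppose that an employer aims for 50% women, while women form 20% of the applicants. The pool falls short of its target by a fraction $0.6$. If 30% of the hires are women, the hires fall short by only $0.4$. Apart from sampling error, the next pool is a weighted average of the present pool and the hires, so its shortfall is smaller than before. This one quantity measures the distance to the target, and by staying below one it also certifies that neither group has vanished.

**Contributions** We prove all parts of the theorem, with the following simplifications.

- One slope formula replaces the exchange and comparison arguments. It also gives the uniform drift that inequality (21) of Puranik et al. (2022) calls for, where only the sign is checked.
- One linear recursion replaces the two-regime analysis of the squared distance. The same induction yields convergence and keeps the pool away from 0 and 1.
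- The martingale convergence theorem is not needed, and the random state is never identified with its mean. For a clipped pool, convergence in mean follows just by taking expectations.

## 2. MDP formulation and Fair-Greedy policy

We recall the Markov decision process (MDP) of Puranik et al. (2022). In round $t$ there are $N_t$ applicants from groups $u$ and $v$, of whom a fraction $\bar a\in(0,1)$ is admitted. The state $s_t$ is the share of group $u$ among applicants, the action $a_t$ is its share among those admitted, and $\bar s\in(0,1)$ is the target. In state $s\in(0,1)$, action $a$ selects from the two groups at the rates

$$
p_u=\bar a\,\frac{a}{s},\qquad p_v=\bar a\,\frac{1-a}{1-s}. \tag{1}
$$

The action is feasible when both rates lie in $[0,1]$. The feasible actions form a closed interval with $s$ in its interior. When $s\in\{0,1\}$, the only feasible action is $a=s$.

**Score distributions** Scores are independent, with a common distribution function $F$ of finite mean. For $0<p<1$, let $q(p)=\inf\{x:F(x)\ge 1-p\}$ be the cutoff score at selection rate $p$. This function is nonincreasing and integrable. The original analysis works with densities and inverse distribution functions. We need only the following:

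> **(Q)** The function $q$ is continuous at $\bar a$, and is not constant on any neighborhood of $\bar a$.

This holds for every density that is positive on an interval and zero elsewhere, including the Gaussian. Section 3 shows that the theorem is false whenever (Q) fails.

**Fairness-aware utility** The best candidates within each group are admitted. The reward is their expected average score minus $\lambda(a-\bar s)^2$, where $\lambda>0$. As in the original analysis, we use its large-pool limit,

$$
R(s,a)=\frac{s}{\bar a}\int_0^{p_u}q(y)\,dy+\frac{1-s}{\bar a}\int_0^{p_v}q(y)\,dy-\lambda(a-\bar s)^2. \tag{2}
$$

To derive (2), write the scores as $q(U_i)$ with independent uniform $U_i$, and rank candidates by increasing $U_i$. The expected sum of the best $k$ out of $n$ scores, divided by $n$, equals $\int_0^1q(y)\,\mathbb P(\mathrm{Bin}(n-1,y)<k)\,dy$. As $n\to\infty$ and $k/n\to p$, this tends to $\int_0^pq(y)\,dy$, by the law of large numbers and dominated convergence.

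**Applicant pool evolution** Given the past, $s_t=\min\{1,\mathrm{Pois}(\theta_tN_t)/N_t\}$, where the cap keeps the state in $[0,1]$. The parameter starts at a given $\theta_0\in\mathcal C$ and follows

$$
\theta_{t+1}=[\theta_t+\eta_t(a_t-s_t)]_{\mathcal C}, \tag{3}
$$

where $\eta_t\ge0$ and $[\cdot]_{\mathcal C}$ denotes projection. The original model has $\mathcal C=[0,1]$. We allow any closed interval with $\bar s\in\mathcal C\subseteq[0,1]$. Let $\mathbb E_t$ denote expectation given the history before round $t$. Our proof uses the Poisson law only through the bound

$$
\mathbb E_t(s_t-\theta_t)^2\le 1/N_t. \tag{4}
$$

We also allow $N_t=\infty$, which means $s_t=\theta_t$.

**Fair-Greedy policy** The FG policy takes $a_t=\pi(s_t)$, where $\pi(s)$ maximizes $R(s,\cdot)$ over the feasible actions. We state the two halves of the theorem of Puranik et al. (2022) separately, and prove them in Appendix A.

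**Theorem 2.1.** *The FG action is unique, and satisfies: (a) $s<\pi(s)<\bar s$ if $0<s<\bar s$; (b) $\bar s<\pi(s)<s$ if $\bar s<s<1$; (c) $\pi(\bar s)=\bar s$. Moreover, (d) $|\pi(s)-s|$ is bounded away from zero on every compact subset of $(0,1)\setminus\{\bar s\}$.*

Let $S$ be the event that both groups *survive*, meaning that neither 0 nor 1 is a limit point of $(\theta_t)$.

**Theorem 2.2.** *Suppose that (i) $\sum_t\eta_t=\infty$ and (ii) $\sum_t\eta_t^2<\infty$. The following hold under the FG policy.*

*(I) Large pools. Let $0<\theta_0<1$ and $\eta_t\le1$ for all $t$. For every $\gamma>0$ there is a finite $N$ such that, if $N_t\ge N$ in every round, then*

$$
\limsup_t\mathbb E|a_t-\bar s|\le\limsup_t\mathbb E|s_t-\bar s|\le\gamma .
$$

*In addition, with probability at least $1-\gamma$, the event $S$ occurs and $\limsup_t|\theta_t-\bar s|\le\gamma$.*

*(II) Growing pools. If $N_t\to\infty$, however slowly, then on $S$ we have $\theta_t\to\bar s$ almost surely, and $s_t\to\bar s$ and $a_t\to\bar s$ in probability.*

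Part (I) makes precise the original regime, in which every round has many applicants. The original proof ultimately idealizes this regime as $s_t=\theta_t$. In that case (I) applies for every $\gamma$, so $\theta_t$, $s_t$ and $a_t$ converge exactly to $\bar s$. Part (II) gives exact convergence with finite pools as well. The event $S$ has probability at least $1-\gamma$ in the setting of (I), and is certain when $\mathcal C\subset(0,1)$.

## 3. Evaluation on boundary cases

We check that the qualifications above are forced by the model.

**FG policy on degenerate scores:** We use the slope formula (5) of Appendix A. If $q$ is constant near $\bar a$, then for $s$ near $\bar s$ the slope vanishes at $a=\bar s$, so $\pi(s)=\bar s$. If $q$ has a jump of size $j>0$ at $\bar a$, the slope changes sign at $a=s$ whenever $2\lambda|s-\bar s|<j$, so $\pi(s)=s$. Either way (a) and (b) fail, and hence (Q) is necessary.

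**FG policy on finite pools:** We always have $\mathbb P(s_t=0)\ge e^{-N_t}$. Exact convergence of $s_t$ to $\bar s$ in probability therefore requires $N_t\to\infty$, which explains the tolerance $\gamma$ in (I).

**FG policy near extinction:** Let $\mathcal C=[0,1]$. The value $\theta_t=0$ is absorbing, and so is $\theta_t=1$ for infinite pools. Thus (I) needs $0<\theta_0<1$.

Next, fix a closed interval $J\subset(\bar s,1)$ of length $|J|>0$. By (b) and (d), there is a $c>0$ with $s-\pi(s)\ge c$ on $J$. If $\theta_0$ is interior to $J$ and $\eta_0\ge1/c$, then $\theta_1=0$ with probability tending to one as $N_0\to\infty$. Thus (I) needs a bound on the steps.

Finally, suppose that $1/|J|\le N_t<\infty$ for all $t$. While $\theta_t>0$, the event $s_t\in J$ has positive conditional probability, and it forces $\theta_{t+1}\le\max\{0,\theta_t-c\eta_t\}$. By (i), a finite run of such rounds reaches zero. Convergence with probability one is therefore false for these finite pools, however large they are, and $S$ cannot be removed from (II).

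## 4. Conclusion

In this paper, we derived the Fair-Greedy theorem from two facts. The reward has a decreasing slope, which places the admitted proportion between the pool and the target. The pool then moves by averaging, which reduces a convex measure of its shortfall. A natural next question is whether a similar measure explains the equilibria that Puranik et al. (2022) observed for distinct score distributions.

## A. Proofs

We first characterize the policy. We then deduce convergence from a lemma, which is proved last.

**Proof of Theorem 2.1.** By (1) and (2), $R(s,\cdot)$ is an indefinite integral of the slope

$$
D(s,a)=2\lambda(\bar s-a)-\big[q(p_v)-q(p_u)\big]. \tag{5}
$$

The bracket is nondecreasing in $a$, so $D(s,\cdot)$ is strictly decreasing. Hence the maximizer $\pi(s)$ is unique, and for $a$ in the interior of the feasible interval,

$$
D(s,a)>0\ \text{ if } a<\pi(s),\qquad D(s,a)<0\ \text{ if } a>\pi(s). \tag{6}
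$$

Since $D(\bar s,\bar s)=0$, we obtain (c).

Let $K\subset(0,\bar s)$ be compact, and take $a=s+h$. As $h\downarrow0$, both rates in (1) tend to $\bar a$ uniformly for $s\in K$. By (Q), $D(s,s+h)$ tends uniformly to $2\lambda(\bar s-s)$, which has a positive minimum on $K$. Thus a single $h>0$ makes $s+h$ interior and $D(s,s+h)>0$ for all $s\in K$. By (6), $\pi(s)\ge s+h$ on $K$. This gives (d) below the target, and the first inequality of (a).

For $s<a<\pi(s)$ we have $p_v<\bar a<p_u$, so (6) and (Q) give

$$
2\lambda(\bar s-a)>q(p_v)-q(p_u)>0.
$$

The middle term is nondecreasing in $a$. Letting $a\uparrow\pi(s)$ therefore gives $\pi(s)<\bar s$, which completes (a). Exchanging the groups gives (b) and the rest of (d). □

To study the dynamics, we define the *shortfall*

$$
\rho(x)=\max\Big\{\frac{\bar s-x}{\bar s},\ \frac{x-\bar s}{1-\bar s}\Big\},\qquad x\in\mathbb R.
$$

Its graph is a V with $\rho(\bar s)=0$ and $\rho(0)=\rho(1)=1$. It is convex, satisfies $\rho(x)\ge|x-\bar s|$, and is $L$-Lipschitz with $L=1/\min\{\bar s,1-\bar s\}$. Write $\rho_t=\rho(\theta_t)$ and $\rho^*=\limsup_t\rho_t$, so that $S=\{\rho^*<1\}$.

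**Lemma A.1.** *Assume (i) and (ii), and let $0<\epsilon\le1/7$. There is a finite $N$ with the following property. For any $m$ such that $\eta_t\le1$ and $N_t\ge N$ for all $t\ge m$,*

$$
\mathbb P\big(\rho_m\le1-7\epsilon\ \text{ and }\ \rho^*>5\epsilon\big)\le\epsilon. \tag{7}
$$

**Proof of Theorem 2.2.** Theorem 2.1 and (4) give

$$
|a_t-\bar s|\le|s_t-\bar s|\le\rho_t+|s_t-\theta_t|,\qquad \mathbb E|s_t-\theta_t|\le N_t^{-1/2}. \tag{8}
$$

(I) Apply the lemma with $m=0$ and $7\epsilon=\min\{\gamma,1-\rho_0\}$, taking $N\ge\epsilon^{-2}$. With probability at least $1-\epsilon$ we have $\rho^*\le5\epsilon<\min\{\gamma,1\}$, which is the second claim. Since $0\le\rho_t\le1$, Fatou's lemma gives $\limsup_t\mathbb E\rho_t\le\mathbb E\rho^*\le6\epsilon$. The first claim now follows from (8).

(II) Since $\eta_t\to0$ and $N_t\to\infty$, (7) holds for all large $m$. If $\rho^*<1-7\epsilon$, then $\rho_m\le1-7\epsilon$ eventually. Fatou's lemma therefore gives

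$$
\mathbb P(5\epsilon<\rho^*<1-7\epsilon)\le\epsilon .
$$

Letting $\epsilon\downarrow0$ yields $\mathbb P(0<\rho^*<1)=0$. Hence $\rho_t\to0$ almost surely on $S$, and (8) gives the claims for $s_t$ and $a_t$. □

**Proof of Lemma A.1.** Let $e_t=L|s_t-\theta_t|$, so that $|\rho(s_t)-\rho_t|\le e_t$. Let $g_t=\rho(s_t)-\rho(a_t)$ be the gain made by the policy. By Theorem 2.1, $g_t\ge0$ always, and there is a constant $\delta\in(0,\epsilon]$ such that $g_t\ge\delta$ whenever $\epsilon\le\rho(s_t)\le1-\epsilon$.

*One round.* Before projection, the update (3) equals $(1-\eta_t)\theta_t+\eta_ta_t+\eta_t(\theta_t-s_t)$. Projection cannot increase $\rho$, since $\bar s\in\mathcal C$. For $t\ge m$, convexity thus gives

$$
\rho_{t+1}\le(1-\eta_t)\rho_t+\eta_t\rho(a_t)+\eta_te_t\le\rho_t-\eta_tg_t+2\eta_te_t .
$$

If $\rho_t\le1-2\epsilon$, then $g_t+e_t\ge\delta(\rho_t-2\epsilon)$. Indeed, this is immediate when $\rho_t\le2\epsilon$ or $e_t\ge\epsilon$, and otherwise $\epsilon\le\rho(s_t)\le1-\epsilon$, so $g_t\ge\delta$. We obtain

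$$
\rho_{t+1}\le\rho_t-\delta\eta_t(\rho_t-2\epsilon)+3\eta_te_t\qquad\text{whenever }\rho_t\le1-2\epsilon. \tag{9}
$$

*The noise.* Choose $N$ so that $3L/\sqrt N\le\delta\epsilon$ and $9L^2\sum_t\eta_t^2\le N\epsilon^3$. By (4), we have $3\,\mathbb E_te_t\le\delta\epsilon$ for $t\ge m$, and the martingale

$$
M_t=3\sum_{k=m}^{t-1}\eta_k(e_k-\mathbb E_ke_k),\qquad t\ge m,
$$

satisfies $\mathbb EM_t^2\le9L^2\sum_k\eta_k^2/N\le\epsilon^3$. Kolmogorov's inequality (Doob, 1953) states that a square-integrable martingale obeys $\mathbb P(\sup_t|M_t|>\epsilon)\le\epsilon^{-2}\sup_t\mathbb EM_t^2$. Hence $\sup_t|M_t|\le\epsilon$ with probability at least $1-\epsilon$.

*All rounds.* Fix a sample path with $\sup_t|M_t|\le\epsilon$ and $\rho_m\le1-7\epsilon$. Put $w_t=\rho_t-M_t-4\epsilon$, so that $w_t+3\epsilon\le\rho_t\le w_t+5\epsilon$. If $w_t\le\rho_m$, as is the case at $t=m$, then $\rho_t\le1-2\epsilon$, and (9) gives

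$$
w_{t+1}\le w_t-\delta\eta_t(\rho_t-3\epsilon)\le(1-\delta\eta_t)\,w_t .
$$

By induction, $w_t\le\rho_m\prod_{k=m}^{t-1}(1-\delta\eta_k)$ for all $t\ge m$. The product tends to zero by (i), so $\rho^*\le5\epsilon$ on this path. □

**Remark.** When $\mathcal C\subset(0,1)$ and $\epsilon$ is small, the condition in (9) always holds. Once $3L/\sqrt{N_t}\le\delta\epsilon$, taking expectations gives

$$
\mathbb E\rho_{t+1}-3\epsilon\le(1-\delta\eta_t)(\mathbb E\rho_t-3\epsilon).
$$

Together with (8), this shows that $\theta_t$, $s_t$ and $a_t$ converge to $\bar s$ in mean whenever $N_t\to\infty$, $\eta_t\le1$ and $\sum_t\eta_t=\infty$. This case needs neither a martingale nor condition (ii), so it also covers constant step sizes.
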